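\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{asum}{A}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf A Short Proof for Data-Driven Feedback Linearization\\
with Bounded Internal States and Uniformly Exciting Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Shenoy, Saradagi, Pasumarthy and Chellaboina for data-driven feedback linearization. The plant is in normal form, with a constant input gain, locally Lipschitz nonlinearities and bounded internal states. With uniformly exciting initial data and fast sampling, their controller keeps the controllable states bounded, and drives them to zero if the drift does not depend on the internal states. Both conclusions follow from one inequality in continuous time. The proof uses no approximate discrete-time model, Lyapunov function or sampled-data stability theorem. Uniform excitation replaces the rank condition of the original statement, and we show by example that the theorem is false under the rank condition alone. We also show that uniform excitation can be achieved for every plant in the class.
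\end{abstract}

\section{INTRODUCTION}
When a plant has no reliable model, its controller must be computed from measurements. For linear systems, the fundamental lemma \cite{willems} and the formulas of \cite{formulas} do this with one sufficiently rich experiment. For nonlinear systems, Fliess and Join \cite{fliess} collect all unknown effects into one signal, estimate it over a short window, and cancel it. Stability theorems for controllers of this kind appear in \cite{note,fraile} for feedback linearizable plants, and \cite{bel} analyzes the sampled loop for a first-order linear plant.

Shenoy et al.\ \cite{source} allow a periodic orbit in the zero dynamics. They identify the input gain from an initial batch of data and then estimate the drift by least squares. Their Theorem~1 asserts that fast sampling keeps the controllable states bounded, and that these states tend to zero if the internal states do not enter the drift. Their proof, like those in \cite{note,fraile}, starts from an approximate discrete-time model. It establishes a Lyapunov inequality for that model, carries it over to the exact flow and to the estimated states, and returns to continuous time through two theorems of \cite{nts}. The gain estimate rests on a representation theorem of \cite{formulas}.

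These steps can be avoided. The closed loop is exactly a stable linear system driven by the estimation error. That error is controlled by how much the estimated signal varies over a few sampling periods, so the loop has a gain of the order of the sampling time. Our contributions are the following.
\begin{enumerate}
\item We prove both conclusions of \cite[Theorem~1]{source} in this way, for the same plants, estimator and controller, under a uniform excitation condition. The required properties of the estimator are proved here as well. The complete argument is in Sections~\ref{sdm}--\ref{main}.
\item We show that the excitation hypothesis of \cite{source}, a rank condition, needs this correction: an example satisfies it and has unbounded trajectories. The correction excludes no plant and no initial state. It can also be avoided by changing the formula for the gain. The proof of the theorem does not depend on these complements.
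\end{enumerate}

The ingredients have precedents. Treating sampling as a small delay and closing a small-gain loop is the method of Teel, Ne\v{s}i\'c and Kokotovi\'c \cite{tnk}; see also \cite{teel}. Selivanov and Fridman \cite{sf} use Taylor's formula with integral remainder to analyze sampled derivative feedback. Absorbing the gain error into the unknown drift is the ultra-local model of \cite{fliess}. Our expression for a single regression coefficient is that of Frisch and Waugh \cite{fw}. Quantitative excitation conditions for inexact data are studied in \cite{coulson}.

\section{Notations}
The sampling time is $T\le1$. We write $y_k=y(kT)$, and $u(t)=u_k$ on $[kT,(k+1)T)$. The forward shift is $S$, and $\Delta=S-1$. The symbols $\|\cdot\|$, $\col\{\cdot\}$ and $\dagger$ stand for the Euclidean norm, a column vector and the pseudo-inverse. The oscillation of $f$ on an interval $I$ is $\osc_If=\sup_{s,s'\in I}\|f(s)-f(s')\|$. The letter $C$ and the constants implicit in $O(\cdot)$ may change from line to line. They never depend on $T$, on time, or on the initial state within the given compact set.

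\section{Preliminaries and Problem Formulation}
\subsection{Persistency of Excitation}
A finite scalar sequence is persistently exciting of order $n$ if its Hankel matrix with $n$ rows has rank $n$. Equivalently, no nontrivial linear relation holds on all of its windows of length $n$.

\subsection{Feedback Linearization}
We consider a plant of relative degree $\rho$ in normal form \cite{isidori},
\begin{equation}\label{plant}
\begin{aligned}
\dot\eta&=f_0(\eta,\xi),\\
\dot\xi&=A_c\xi+B_c\bigl(\alpha(\xi,\eta)+\beta u\bigr),\qquad y=\xi_1,
\end{aligned}
\end{equation}
where $(A_c,B_c)$ is a chain of $\rho$ integrators. Along a solution, put
\[
a(t)=\alpha(\xi(t),\eta(t)),\qquad x=\col\{y,\dot y,\dots,y^{(\rho)}\},
\]
where $y^{(\rho)}=a+\beta u$ is taken right-continuous. Both $\|\xi\|$ and $\|\dot\xi\|$ are at most $\|x\|$.

\subsection{Problem Formulation and Assumptions}
The initial state lies in a compact set $\mathcal D$, and only the samples $y_k$ are measured. The assumptions on the plant come from \cite{source}.
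\begin{asum}\label{A1}
The unknown gain $\beta$ is a nonzero constant. The unknown functions $\alpha$ and $f_0$ are locally Lipschitz.
\end{asum}
\begin{asum}\label{A2}
There is a constant $c_2$ such that the solutions starting in $\mathcal D$ satisfy $\|\eta(t)\|\le c_2$ as long as they exist.
\end{asum}
In \cite{source}, this bound is part of the assumption of a stable limit cycle. We need no other part of that assumption.

Fix integers $l\ge m\ge\rho+1$ and let $N=l+\rho+1$. The \emph{probing inputs} $u_0,\dots,u_{N-1}$ lie in a fixed compact set, and feedback starts at time $NT$. For such inputs the vector field is bounded on the closed unit neighborhood of $\mathcal D$. For small $T$, the state therefore stays in that neighborhood until time $NT$ and moves by $O(T)$. Hence, with $R_0$ independent of $T$,
\begin{equation}\label{init}
\sup_{[0,NT)}\|x\|\le R_0,\qquad \osc_{[0,NT]}a=O(T).
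\end{equation}

\section{Exact Expansion of the Sampled Output}\label{sdm}
For a constant $\gamma$, let $F_\gamma=y^{(\rho)}-\gamma u$. In particular, $F_\beta=a$. For an integer $i\ge-k$ of either sign, define
\[
g_k(i)=\int_0^i\frac{(i-s)^{\rho-1}}{(\rho-1)!}\,u_{k+\lfloor s\rfloor}\,ds .
\]
Expand $y$ about $kT$ by Taylor's formula. In the integral remainder, split $y^{(\rho)}$ into $F_\gamma(kT)$, $\gamma u$ and $F_\gamma-F_\gamma(kT)$. This gives
\begin{equation}\label{taylor}
\begin{aligned}
y_{k+i}={}&\sum_{r=0}^{\rho-1}\frac{(iT)^r}{r!}\xi_{r+1}(kT)+\frac{(iT)^\rho}{\rho!}F_\gamma(kT)\\
&+\gamma T^\rho g_k(i)+e_{k,i},
\end{aligned}
\end{equation}
where $|e_{k,i}|\le|iT|^\rho\osc F_\gamma$, the oscillation being taken between $kT$ and $(k+i)T$.

\section{Feedback Linearizing Controller}\label{cntr}
Fix $K$ such that $A_c+B_cK$ is Hurwitz. Let $\hat\beta\neq0$ be an estimate of $\beta$, and define the extended state
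\[
\bar\xi=\col\{\xi,F\},\qquad F=F_{\hat\beta}.
\]
Given an estimate $\hat{\bar\xi}(k)=\col\{\hat\xi(k),\hat\xi_{\rho+1}(k)\}$, the controller of \cite{source} is
\begin{equation}\label{control}
u_k=\hat\beta^{-1}\bigl(-\hat\xi_{\rho+1}(k)+K\hat\xi(k)\bigr),\qquad k\ge N.
\end{equation}
Since $y^{(\rho)}=F+\hat\beta u$, for $t\in[kT,(k+1)T)$ we have
\begin{equation}\label{loop}
y^{(\rho)}=K\xi+d,\qquad d(t)=[\,-K\;\;1\,]\bigl(\bar\xi(t)-\hat{\bar\xi}(k)\bigr).
\end{equation}
Thus $\dot\xi=(A_c+B_cK)\xi+B_cd$ and $x=\col\{\xi,K\xi+d\}$ for $t\ge NT$, with $\|\xi(NT)\|\le R_0$. By variation of constants, there is a $G\ge1$, depending only on $K$, such that
\begin{align}
\|x(t)\|&\le G\Bigl(R_0+\sup_{[NT,t]}|d|\Bigr),\label{gain1}\\
\limsup_{t\to\infty}\|x(t)\|&\le G\limsup_{t\to\infty}|d(t)|.\label{gain2}
\end{align}
The second bound applies when the solution exists for all time.

\section{Data-Driven Estimator}\label{est}
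Let $z_j=\col\{y_j,\dots,y_{j+\rho},u_j,\dots,u_{j+\rho}\}$, $\mathcal Z_0=[z_0\cdots z_{l-1}]$ and $\mathcal Z_1=[z_1\cdots z_l]$. Let $\mathcal O$ have entries $(-iT)^r/r!$ for $0\le i<m$ and $0\le r\le\rho$. The two parts of the estimator are
\begin{align}
\hat\beta&=\rho!\,T^{-\rho}\,(\mathcal Z_1\mathcal Z_0^\dagger)_{\rho+1,\,2\rho+2},\label{betahat}\\
\hat{\bar\xi}(k)&=\mathcal O^\dagger\col\bigl\{y_{k-i}-\hat\beta T^\rho g_k(-i)\bigr\}_{i=0}^{m-1}.\label{xihat}
\end{align}
This is the estimator of \cite{source}, with time counted from the first probing input. The vector $\col\{-T^\rho g_k(-i)\}$ involves only past inputs and is written $MU(k-1)$ there.

Let $\sigma$ be the distance from the last row of $\mathcal Z_0$ to the span of its other rows. The rank condition of \cite{source}, $\operatorname{rank}\mathcal Z_0=2\rho+2$, gives $\sigma>0$. We call the data \emph{uniformly exciting} if, for all small $T$ and all initial states in $\mathcal D$,
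\begin{equation}\label{UE}
\sigma\ge\sigma_0\quad\text{for a constant }\sigma_0>0 .
\end{equation}
We do not require $\mathcal Z_0$ to have full rank.

\begin{prop}\label{prop}
Let A\ref{A1} hold and let $T$ be small.

(i) If $\sigma>0$, then \eqref{betahat} satisfies $|\hat\beta-\beta|\le CT/\sigma$.

(ii) For any value of $\hat\beta$, any $k\ge N$ and any $t\in[kT,(k+1)T)$ at which the solution exists, \eqref{xihat} satisfies
\[
\|\bar\xi(t)-\hat{\bar\xi}(k)\|\le C\osc_{[t-mT,t]}\bar\xi .
\]
\end{prop}
\begin{proof}
(i) Take $\gamma=\beta$ and $k=j<l$ in \eqref{taylor}, and form the difference of order $\rho+1$ over $i=0,\dots,\rho+1$. The polynomial part disappears, and \eqref{init} gives
\begin{equation}\label{diff}
\Delta^{\rho+1}y_j=\beta T^\rho q_j+O(T^{\rho+1}),
\end{equation}
where $q_j=(\Delta^{\rho+1}g_j)(0)$. The input $u_{j+\rho}$ enters only through $g_j(\rho+1)$. So $q_j$ equals $u_{j+\rho}/\rho!$ plus a fixed linear combination of $u_j,\dots,u_{j+\rho-1}$.

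Let $\nu\in\mathbb R^l$ be the component of the last row of $\mathcal Z_0$ orthogonal to the other rows. Then $\|\nu\|=\sigma$, $\mathcal Z_0\nu=\col\{0,\dots,0,\sigma^2\}$ and $\mathcal Z_0^\dagger\mathcal Z_0\nu=\nu$. The last column of $\mathcal Z_0^\dagger$ is therefore $\nu/\sigma^2$. As $\nu$ is orthogonal to the output rows,
\[
\hat\beta=\frac{\rho!}{T^\rho\sigma^2}\sum_j\nu_jy_{j+\rho+1}
=\frac{\rho!}{T^\rho\sigma^2}\sum_j\nu_j\Delta^{\rho+1}y_j .
\]
Insert \eqref{diff}. Since $\sum_j\nu_jq_j=\sigma^2/\rho!$, the main term is $\beta$. The rest is $O(T/\sigma)$ by the Cauchy--Schwarz inequality.

(ii) By \eqref{taylor} with $\gamma=\hat\beta$, the vector to which $\mathcal O^\dagger$ is applied in \eqref{xihat} is $\mathcal O\bar\xi(kT)+e$, where $\|e\|\le CT^\rho\osc_{[t-mT,t]}F$. Now $\mathcal O=V\operatorname{diag}(T^r/r!)$, where $V=((-i)^r)$ is a fixed Vandermonde matrix of full column rank. Hence $\mathcal O^\dagger\mathcal O=I$ and $\|\mathcal O^\dagger\|\le CT^{-\rho}$, so
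\[
\|\bar\xi(kT)-\hat{\bar\xi}(k)\|\le C\osc_{[t-mT,t]}F.
\]
Replacing $\bar\xi(kT)$ by $\bar\xi(t)$ adds at most $\osc_{[t-mT,t]}\bar\xi$.
\end{proof}

\section{Main Result}\label{main}
\begin{theorem}\label{thm}
Let the plant \eqref{plant} satisfy A\ref{A1} and A\ref{A2}, let $\mathcal D$ be compact, and let $A_c+B_cK$ be Hurwitz. Let $\hat\beta$ be given by \eqref{betahat} with uniformly exciting data, or be any other estimate with $\hat\beta=\beta+O(T)$. Then there are $T^*,b,c>0$ such that, for every $T\in(0,T^*]$ and every initial state in $\mathcal D$, the solution under the controller \eqref{control} and the estimator \eqref{xihat} exists for all $t\ge0$ and satisfies
\[
\sup_{t\ge0}\|\xi(t)\|\le b,\qquad\limsup_{t\to\infty}\|\xi(t)\|\le cT .
\]
If $\alpha$ depends only on $\xi$, then $\xi(t)\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop}(i) and \eqref{UE}, or by hypothesis, $\theta:=\hat\beta/\beta=1+O(T)$. In particular, $\hat\beta\ne0$ for small $T$. Substituting $u=(y^{(\rho)}-a)/\beta$ removes the input from $F$:
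\begin{equation}\label{F}
F=(1-\theta)\,y^{(\rho)}+\theta a .
\end{equation}
Set $\delta=0$ if $\alpha$ depends only on $\xi$, and $\delta=1$ otherwise. Let $b=2GR_0+1$, and let $[0,\tau)$ be the largest interval on which the solution exists and $\|\xi\|<b+1$. By \eqref{init}, $\tau>NT$.

\textbf{The loop gain.} For $t\in[NT,\tau)$, let $X(t)=\sup_{[t-mT,t]}\|x\|$. On the compact set $\{\|\xi\|\le b+1,\ \|\eta\|\le c_2\}$, the function $\alpha$ is Lipschitz and $f_0$ is bounded. So, on the window $[t-mT,t]$,
\begin{gather*}
\osc\xi\le mTX(t),\qquad\osc y^{(\rho)}\le2X(t),\\
\osc a\le CT\bigl(X(t)+\delta\bigr).
\end{gather*}
By \eqref{F}, it follows that $\osc\bar\xi\le CT(X(t)+\delta)$. Proposition~\ref{prop}(ii) and \eqref{loop} now give
\begin{equation}\label{key}
|d(t)|\le C_1T\bigl(X(t)+\delta\bigr),
\end{equation}
with $C_1$ independent of $T$, $t$ and the initial state. Choose $T^*$ small enough for the preceding estimates to hold and for $GC_1T^*\le\frac12$.

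\textbf{Boundedness.} For $t\in[NT,\tau)$, the number $\bar X=\sup_{[0,t]}\|x\|$ is finite. By \eqref{init}, \eqref{gain1} and \eqref{key},
\[
\bar X\le GR_0+\tfrac12(\bar X+1),\qquad\text{so}\qquad\bar X\le b .
\]
Thus $\|\xi\|\le b$ and $\|\eta\|\le c_2$ on $[0,\tau)$. The solution can neither escape nor reach $\|\xi\|=b+1$, so $\tau=\infty$.

\textbf{Convergence.} The number $\Lambda=\limsup\|x(t)\|=\limsup X(t)$ is at most $b$. By \eqref{gain2} and \eqref{key},
\[
\Lambda\le\tfrac12\Lambda+GC_1T\delta,\qquad\text{so}\qquad\Lambda\le2GC_1T\delta .
\]
This proves the two remaining claims, with $c=2GC_1$.
\end{proof}

\section{Discussion}
\textbf{The bounds.} The two constants of \cite[Theorem~1]{source}, for the samples and for the continuous trajectory, may both be taken equal to $b$. They do not depend on $T$ or on $c_2$.

\textbf{A gain estimate under the original hypothesis.} Fix a probing sequence for which the input rows of $\mathcal Z_0$ are linearly independent, as they are under the rank condition of \cite{source}. Then $(q_j)$ is a fixed nonzero vector, and \eqref{diff} gives
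\[
\frac{\sum_jq_j\Delta^{\rho+1}y_j}{T^\rho\sum_jq_j^2}=\beta+O(T).
\]
With this quotient in place of \eqref{betahat}, Theorem~\ref{thm} holds without \eqref{UE}.

\textbf{Achieving uniform excitation.} One can instead keep \eqref{betahat} and secure \eqref{UE} by choosing a single input value. The input $u_{N-2}$ occurs in $\mathcal Z_0$ only as the bottom right entry, and all other entries are known when it is applied.

\begin{prop}\label{excite}
Let A\ref{A1} hold, let $\mathcal D$ be compact, and let $u_0,\dots,u_{N-3}$ be a fixed sequence that is persistently exciting of order $2\rho+2$. If $u_{N-2}\in\{0,1\}$ is chosen to maximize $\sigma$, then \eqref{UE} holds.
\end{prop}
\begin{proof}
Let $r^0,r^1$ be the two candidate last rows, and $\sigma^{(0)},\sigma^{(1)}$ the corresponding distances. We first show that the following rows, indexed by $0\le j<l$, are linearly independent:
\begin{equation}\label{rows}
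(j^i)_{0\le i\le\rho},\quad(u_{j+i})_{0\le i<\rho},\quad(g_0(j+i))_{0\le i<\rho},\quad r^0,\ r^1 .
\end{equation}
Since $g_0(j+i)-g_j(i)$ is a polynomial in $i$ of degree less than $\rho$, we have $\Delta^\rho g_0(j)=E(S)u_j$ for a fixed polynomial $E$ of degree less than $\rho$. A constant input shows that $E(1)=1$.

On the columns $j\le l-2$, a linear relation among \eqref{rows} reads
\[
\pi(j)+P(S)u_j+Q(S)g_0(j)=0,
\]
with $\deg\pi,\deg P\le\rho$ and $\deg Q<\rho$. Applying $\Delta^{\rho+1}$ gives
\[
(S-1)\bigl[(S-1)^\rho P(S)+Q(S)E(S)\bigr]u_j=0
\]
for $0\le j\le l-\rho-3$. These are all the windows of length $2\rho+2$ in $u_0,\dots,u_{N-3}$, so the bracket is the zero polynomial. As $E(1)\ne0$, the polynomial $(S-1)^\rho$ divides $Q$. Hence $Q=0$, and then $P=0$ and $\pi=0$. What remains is a multiple of $r^1-r^0\neq0$, so the relation is trivial.

Let $W$ be the span of the rows $(j^i)$ with $i\le\rho$ and the rows $(u_{j+i})$, $(y_{j+i})$ with $i<\rho$. By \eqref{init} and \eqref{taylor}, $y_j$ equals $\beta T^\rho(g_0(j)+O(T))$ plus a polynomial in $j$ of degree at most $\rho$. So $W$ is spanned by an $O(T)$ perturbation of the first three groups in \eqref{rows}. By independence, there is a $\kappa>0$ such that, for small $T$ and every unit vector $(\lambda_0,\lambda_1)$, the component $\zeta$ of $\lambda_0r^0+\lambda_1r^1$ orthogonal to $W$ has norm at least $\kappa$.

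Choose the unit vector so that $\zeta$ is also orthogonal to $(y_{j+\rho})$; this is one linear condition. Then $\zeta$ is orthogonal to the first $2\rho+1$ rows of $\mathcal Z_0$, and
\[
\|\zeta\|^2=\langle\zeta,\lambda_0r^0+\lambda_1r^1\rangle\le\|\zeta\|\bigl(\sigma^{(0)}+\sigma^{(1)}\bigr).
\]
The larger of the two distances is thus at least $\kappa/2$.
\end{proof}

\section{Example}
We show that, for the estimate \eqref{betahat}, persistency of excitation and full rank of $\mathcal Z_0$ cannot replace \eqref{UE}. Take $\rho=1$, $\beta=1$ and
\[
\dot y=\alpha(\eta)+u,\qquad\dot\eta=(1-\|\eta\|^2)\eta+\col\{-\eta_2,\eta_1\}.
\]
Let $\alpha$ be smooth, compactly supported, and equal to $3\varphi^2$ near $\eta=(1,0)$, where $\varphi$ is the polar angle. Let $\mathcal D=\{|y|\le1,\ \|\eta\|\le1\}$. The unit disc is invariant and the unit circle is a stable limit cycle. Cutting off $f_0$ far from the disc makes it globally Lipschitz.

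Take $K=-1$, $m=2$, $l=8$ and $u_j=j^3$ for $j<N$. The shifts of $j^3$ span the cubic polynomials, so this input is persistently exciting of order $4=2\rho+2$. Start from $y=1$, with $\eta$ on the circle at the angle $\varepsilon T$, where $\varepsilon=T^2/2$.

\textbf{The gain estimate has the wrong sign.} During probing, $a(t)=3(t+\varepsilon T)^2$. With $h_j=6j+3+3\varepsilon$, integration gives
\begin{align}
\Delta y_j/T&=u_j+T^2(\Delta u_j+\varepsilon h_j),\label{ex1}\\
\Delta^2y_j/T&=\Delta u_j+T^2(h_j+3+3\varepsilon).\label{ex2}
\end{align}
By \eqref{ex1}, the rows $(y_j)$, $(h_j)$, $(u_j)$, $(u_{j+1})$ span the row space of $\mathcal Z_0$. As $T\to0$ they tend to the independent rows $(1)$, $(6j+3)$, $(j^3)$, $((j+1)^3)$. So $\mathcal Z_0$ has full rank for small $T$.

The inner products of $\nu$ with these four rows are $0$, $-\sigma^2/\varepsilon$, $0$ and $\sigma^2$, the second by \eqref{ex1}. Since $\nu$ lies in their span, $\sigma=\|\nu\|\le C\sigma^2/\varepsilon$, that is, $\sigma\ge\varepsilon/C$. Also $\sum_j\nu_j=\sum_j\nu_j(1-y_j)=O(T\sigma)$. The formula for $\hat\beta$ in the proof of Proposition~\ref{prop} and \eqref{ex2} now yield
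\[
\hat\beta=1-T^2/\varepsilon+O(T^3/\sigma)=-1+O(T).
\]

\textbf{The output diverges.} Let $w_k=\Delta y_k/T$, which is $u_k$ plus the mean of $a$ over $[kT,(k+1)T]$. Here \eqref{xihat} gives $\hat\xi(k)=y_k$ and $\hat\xi_2(k)=w_{k-1}-\hat\beta u_{k-1}$. Since $a$ is Lipschitz in time, \eqref{control} gives
\[
w_k=w_{k-1}-\hat\beta^{-1}(w_{k-1}+y_k)+O(T),\qquad k\ge N.
\]
We have $y_N\ge1$ and $w_{N-1}\ge0$. For small $T$, induction gives $y_k\ge1$ and $w_k\ge w_{k-1}+\frac12$. So for every sufficiently small $T$, some initial state in $\mathcal D$ meets the rank condition and has $y_k\to\infty$.

\section{CONCLUSIONS}
For plants with a constant input gain and bounded internal states, the stability theorem of \cite{source} reduces to Taylor's formula, an orthogonal projection and the small-gain inequality \eqref{key}. With the original gain formula, the rank condition must be replaced by a quantitative one such as \eqref{UE}, which a suitable probing input always provides. Measurement noise and state-dependent gains lie outside that theorem and are not treated here.

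\end{document}
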